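# The Bias of Empirical Likelihood after Moment Conditions Selection

Claude

*Autonomous unpublished manuscript*

Empirical likelihood (EL) is often preferred to the generalized method of moments (GMM) because its bias does not grow with the number of moment conditions. This paper asks whether that remains true when the conditions are selected from the data. For a fixed number $k$ of candidates, under smoothness, moment, and Cramér conditions, we derive the bias of order $1/n$ of the EL shrinkage estimator. The result covers a class of nonrandom, locally symmetric penalties that includes SCAD and information criteria. When an information criterion chooses among nested sets, the skewness terms cancel exactly. The remaining bias is bounded in terms of only the relative size of the derivatives of the moment functions and the variance attained by the trusted moments. Without nesting this can fail: for valid but redundant candidates, choosing among $M$ sets adds a bias whose worst-case order is $\sqrt{k\log M}/n$. Finally, in an instrumental variable model with order $\sqrt n$ irrelevant Gaussian instruments, SCAD with a tuning parameter of order $n^{-1/2}$ shifts the limiting distribution by a fixed fraction of the GMM bias, while EL with all the instruments stays centered.

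## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z$, and let a parameter $\theta_0$ be defined by moment restrictions. The GMM estimator of Hansen [1] and the EL estimator of Qin and Lawless [2] have the same limiting distribution. Newey and Smith [3] showed that they differ at the next order. The bias of GMM contains two terms, due to estimating the Jacobian and the weight matrix, that can grow linearly with the number of restrictions. EL has neither.

In practice some restrictions are doubtful. Liao [4] gave each doubtful restriction a slack parameter and penalized these parameters in the GMM criterion. Song [5] replaced GMM by EL, giving the result of [3] as the first reason for doing so, and proposed criteria of the type in Hong et al. [6] for tuning. However, [3] concerns a set of moments fixed in advance. The selected set is far from fixed: Table 1 of [5] reports underselection in 11% to 53% of the samples. It is therefore natural to ask whether the advantage of EL survives the selection step.

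To our knowledge this has not been studied. The oracle theorems in [4, 5], Cheng and Liao [7], and Chang et al. [8] rest on correct selection with probability tending to one. Leeb and Pötscher [9] explain how much such theorems can hide. DiTraglia [10] obtains first-order distributions after selection under local misspecification, whereas the bias studied here arises even when every candidate is valid. Donald et al. [11] choose instruments by higher-order calculations made separately for each fixed set.

We extend the EL bias formula of [3] to penalized and post-selection estimators. The extension has two kinds of consequences. Selection among nested sets preserves the advantage of EL. Selection among nonnested sets, or continuous shrinkage of the slack parameters, can destroy it. The cancellation in the nested case is akin to the second-order local unbiasedness of likelihood ratio tests; see Peers [12] and, for EL, Bravo [13]. The main difficulty is that a post-selection estimator jumps at the boundaries of the selection regions, as in the degrees of freedom problem of Tibshirani [14]. We avoid these boundaries by applying Gaussian integration by parts, in the manner of Stein [15], to the minimized criterion.

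Section 2 defines the estimators. Section 3 states the results, and Section 4 discusses tuning. Section 5 evaluates the bias in two examples. All proofs are in the appendix.

## 2. Methodology

Write $Pf=E f(Z)$ and $\langle f,f'\rangle=P(ff')$, with norm $\|f\|$. Set-1 consists of $q$ trusted restrictions $Pg_q(\cdot,\theta_0)=0$, where $\theta_0\in\Theta\subset\mathbb R^d$. Set-2 consists of $k$ candidates $g_k$, with $\beta_0=Pg_k(\cdot,\theta_0)$. A set $S\subset\{1,\dots,k\}$ is *valid* if $\beta_{0,j}=0$ for all $j\in S$. For $\alpha=(\theta,\beta)$, put

$$\rho(Z,\alpha)=\begin{pmatrix}g_q(Z,\theta)\\ g_k(Z,\theta)-\beta\end{pmatrix},\qquad \ell_n(\alpha)=\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^T\rho(Z_i,\alpha)\},\tag{1}$$

where $\log x=-\infty$ for $x\le0$. The EL shrinkage estimator is a measurable global minimizer

$$(\hat\theta,\hat\beta)\in\arg\min_{\Theta\times\mathbb R^k}\{\ell_n(\theta,\beta)+Q_n(\beta)\},\tag{2}$$

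where $Q_n:\mathbb R^k\to[0,\infty]$ is lower semicontinuous.

Two penalties are of particular interest. The first is $Q_n(\beta)=n\sum_jP_{\tau_n}(\beta_j)$, with $P_\tau$ the SCAD penalty of Fan and Li [16]. This is the choice in [5]. The second is an *information criterion* over a family $\mathcal S$ of subsets:

$$Q_n(\beta)=\min\{c_{n,S}:S\in\mathcal S,\ \beta_j=0\text{ for all }j\in S\}.\tag{3}$$

Minimizing over a free slack parameter removes its restriction. Thus (3) selects a set and returns the ordinary EL estimator for that set. Taking $c_{n,S}=c_n(k-|S|)/2$, with $c_n$ equal to $2$, $\log n$, or a multiple of $\log\log n$, gives the criteria EmAIC, EmBIC, and EmHQIC of [5], minimized over $\mathcal S$.

We next introduce notation for the bias. All functions are evaluated at $\alpha_0=(\theta_0,\beta_0)$. Let $\mathcal G$ be the span of the components of $\rho$. For $f=l^T\rho\in\mathcal G$, let $\dot f$ and $\ddot f$ be its gradient and Hessian in $\theta$, and let $l_2$ be the last $k$ entries of $l$. The spaces of overidentifying restrictions are

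$$\mathcal N=\{f\in\mathcal G:P\dot f=0\},\qquad \mathcal N_S=\{f\in\mathcal N:l_{2,j}=0\text{ for }j\notin S\}.$$

Write $\Pi$ and $\Pi_S$ for the orthogonal projections onto $\mathcal G$ and $\mathcal N_S$.

With $G=P\,\partial g_q/\partial\theta^T$ and $\Omega=Pg_qg_q^T$, the set-1 estimator has asymptotic variance $\Sigma=(G^T\Omega^{-1}G)^{-1}$ and influence function $\Psi=-\Sigma G^T\Omega^{-1}g_q$. We fix a unit vector $a$, study $a^T\hat\theta$, and put $\psi=a^T\Psi$.

Finally, let $\mathcal H\supset\mathcal G$ be the finite-dimensional span of the centered components of

$$\rho,\quad \partial_\theta\rho,\quad \partial_\theta^2\rho,\quad \rho\otimes\rho,\quad \rho\otimes\partial_\theta\rho,\quad \rho\otimes\rho\otimes\rho .$$

For an orthonormal basis $(e_j)$ of $\mathcal H$ and independent standard normal variables $z_j$, define

$$\zeta=\sum_jz_je_j,\qquad \kappa(\zeta)=\frac16P\Big[\zeta^3-3\zeta\sum_je_j^2\Big].\tag{4}$$

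In expressions involving $\zeta$, the operator $P$ integrates over $Z$ and $E$ integrates over the $z_j$.

## 3. Asymptotic Theory

Except in Theorem 6, the model and $k$ are fixed as $n\to\infty$. As in [3], growth with $k$ then refers to the coefficient of $1/n$ in the bias.

**Assumption 1.** (i) $\Theta$ is compact, and its interior point $\theta_0$ is the only zero of $Pg_q(\cdot,\theta)$ in $\Theta$.

(ii) The moment functions are four times continuously differentiable on an open set containing $\Theta$. There, they and these derivatives are bounded by a function $F(Z)\ge1$ with all moments finite.

(iii) $G$ has rank $d$, and $P\rho\rho^T$ is nonsingular.

(iv) $\limsup_{\|t\|\to\infty}|P\exp(i\sum_jt_je_j)|<1$.

Condition (iv) is Cramér's condition. It holds when the moment functions are polynomials in $Z$ and $Z$ has a density that is positive on some open set; see Bhattacharya and Ghosh [17].

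**Assumption 2.** $Q_n$ is nonrandom and $Q_n(\beta_0)=O(\log^2n)$. There are even, lower semicontinuous functions $p_n:\mathbb R^k\to[0,\infty]$ with $p_n(0)=0$ such that, for large $n$,

$$Q_n(\beta_0+b/\sqrt n)=Q_n(\beta_0)+p_n(b)\qquad\text{for }\|b\|\le\log^2n .$$

This holds for SCAD when $\sqrt n\tau_n=O(\log n)$. It holds for (3) when $c_{n,S}=O(\log^2n)$ and $\mathcal S$ contains a valid set. Misspecified candidates are allowed in both cases.

The first-order behavior of (2) is described by a Gaussian minimization problem, as in Knight and Fu [18]. For $h=(\eta,b)\in\mathbb R^{d+k}$, define $Th\in\mathcal G$ by $\langle Th,f\rangle=\eta^TP\dot f-l_2^Tb$ for all $f\in\mathcal G$, and put

$$q_n(h,x)=\tfrac12\|\Pi x+Th\|^2+p_n(b).\tag{5}$$

Let $h=(\eta,b)$ be the almost surely unique minimizer of $q_n(\cdot,\zeta)$, and set

$$v=\Pi\zeta+Th,\qquad u=\zeta-v,\qquad y=\langle\zeta,\psi\rangle .\tag{6}$$

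The function $v$ is the rescaled Lagrange multiplier. Minimization over $\eta$ gives $v\in\mathcal N$, and $\langle Th,\Psi\rangle=-\eta$ gives $\eta=\langle u,\Psi\rangle$. For an information criterion, $v=\Pi_{\hat S}\zeta$, where $\hat S$ minimizes $\frac12\|\Pi_S\zeta\|^2+c_{n,S}$ over the valid members of $\mathcal S$.

**Theorem 3 (Bias after Selection).** *Under Assumptions 1 and 2,*

$$E[a^T(\hat\theta-\theta_0)]=\frac{B_n}{n}+o(n^{-1}),\qquad B_n=B_{1n}+B_{2n},$$

*where*

$$B_{1n}=E\,P\Big[u\,\eta^T(\dot\psi-y\dot v)+\tfrac12\eta^T(\ddot\psi-y\ddot v)\eta\Big],\tag{7}$$

$$B_{2n}=E\Big\{y\,P\big[\tfrac12uv^2+\tfrac16v^3\big]-P\big[\tfrac12\psi v^2+\psi uv\big]-\langle v,\psi\rangle\kappa(\zeta)\Big\}.\tag{8}$$

The term $B_{1n}$ comes from the dependence of the moments on $\theta$, and $B_{2n}$ comes from their skewness. When only set-1 is used, $B_n$ reduces to

$$B_0=P[\Psi^T\dot\psi]+\tfrac12\operatorname{tr}(\Sigma P\ddot\psi),$$

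which is the EL bias coefficient of [3].

To bound $B_n$, let $A$ be a constant such that

$$(P\|\dot f\|^2)^{1/2}\le A\|f\|,\qquad \|P\ddot f\|_{\rm op}\le A\|f\|\tag{9}$$

for all $f$ in the span of set-1 and the valid candidates. In a linear model with regressors $X$, error $U$, and instruments $W$, one may take $A^2=\sup_W E[\|X\|^2\mid W]/E[U^2\mid W]$, however many instruments there are.

**Theorem 4 (Nested Selection).** *Let Assumptions 1 and 2 hold with the penalty (3). Suppose that the projections $\Pi_S$, for valid $S\in\mathcal S$, commute. This is always so when $\mathcal S$ is nested. Then, with $\sigma^2=\operatorname{tr}\Sigma$,*

$$B_{2n}=0,\qquad |B_n|\le2A\sigma^2(2+\sigma).\tag{10}$$

The bound does not involve $k$, the number of sets, their penalties, or any third moment. The projections also commute for an arbitrary family when the lines $\mathcal N_{\{j\}}\ominus\mathcal N_\emptyset$, for valid $j$, are orthogonal, since these lines span $\mathcal N_S\ominus\mathcal N_\emptyset$ as $j$ ranges over $S$.

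To isolate what happens otherwise, call set-2 *redundant* if $\beta_0=0$ and $\Psi\perp\mathcal N$. All candidates are then valid, and none changes the asymptotic variance. Define

$$Kf=\psi f+a^T\Sigma\dot f,\qquad \|K\|=\sup\{|\langle f',Kf\rangle|:f,f'\in\mathcal N,\ \|f\|=\|f'\|=1\}.$$

In this notation, the two GMM bias terms in [3, Theorem 4.1] that EL removes sum to $-n^{-1}\sum_j\langle f_j,Kf_j\rangle$, where $(f_j)$ is an orthonormal basis of $\mathcal N$. Selection brings the same operator back.

**Theorem 5 (General Selection).** *Let Assumptions 1 and 2 hold, and let set-2 be redundant.*

*(a) For every such penalty,*

$$B_n=B_0-E\langle u,Kv\rangle.\tag{11}$$

*(b) For an information criterion over $M$ sets, $|B_n-B_0|\le3\|K\|\sqrt{k\log M}$.*

*(c) This order is sharp. For each even $k$ there is a model with $\Sigma=A=1$ and $\|K\|=1/2$ in which every fixed set gives $B_n=B_0=0$, and which has the following property. For each $2\le M\le2^k$ there is a family of at most $M$ sets over which EmAIC, EmBIC, and EmHQIC all give*

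$$|B_n|\ge\tfrac1{30}\sqrt{k\log M}.$$

Thus a choice between just two nonnested sets can produce a bias of order $\sqrt k/n$.

We now show that (11) can reach first order. Consider the model

$$Y=X\theta_0+U,\qquad g_q=W_0(Y-X\theta),\qquad g_k=W(Y-X\theta).\tag{12}$$

Here $\theta_0$ is interior to a compact interval $\Theta$. The vector $(W_0,X,U)$ is bounded and has a fixed law, with $EW_0U=0$, $EU^2=EW_0^2U^2=1$, and $\pi_0=EW_0X\ne0$. The candidates $W\sim N(0,I_k)$ are independent of this vector, so they are valid but irrelevant.

Let $Q_n(\beta)=\sum_jp(\sqrt n\beta_j)$, where $p:\mathbb R\to[0,\infty]$ is even, lower semicontinuous, nondecreasing on $[0,\infty)$, and zero at zero. Let $b(z)$ minimize $\frac12(z-b)^2+p(b)$. With $z\sim N(0,1)$, put

$$\nu=E[b(z)\{z-b(z)\}],\qquad \mu=\frac{E[XU]}{\pi_0^2}-\frac{E[W_0U^3]}{\pi_0}.\tag{13}$$

The two GMM bias terms just mentioned sum to $k\mu/n$ in this model.

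**Theorem 6 (Many Instruments).** *In model (12), with this penalty, suppose that $k/\sqrt n\to\gamma\in(0,\infty)$. Then*

$$\sqrt n(\hat\theta-\theta_0)\to_dN(\gamma\nu\mu,\ \pi_0^{-2}).$$

Since $b(z)$ lies between $0$ and $z$, we have $\nu\ge0$. Equality holds exactly when $b(z)\in\{0,z\}$ almost everywhere, that is, when each moment is either imposed or discarded. This covers EL with all the instruments ($p=\infty$ away from zero) and EmAIC over all subsets. For SCAD with $\tau_n=t/\sqrt n$, we have $\nu>0$ for every $t>0$.

## 4. Choice of the Tuning Parameter

Suppose that $k$ is fixed and that selection is consistent. Examples are EmBIC or EmHQIC over all subsets, and SCAD with $\sqrt n\tau_n\to\infty$ and $\sqrt n\tau_n=O(\log n)$. For each $\zeta$, eventually $v=\Pi_{S_0}\zeta$, where $S_0$ is the set of all valid candidates. By dominated convergence, $B_n$ tends to the bias coefficient of the oracle EL estimator.

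This protection is not uniform in $k$. Take $\mu\ne0$ in (12), and write $\nu(t)$ for the SCAD value of $\nu$. Apply Theorem 6 with $t=j$ and $\gamma=j/\nu(j)$ for $j=1,2,\dots$, and let $j$ increase sufficiently slowly with $n$. This produces sequences with

$$k=n^{1/2+o(1)},\qquad \tau_n\to0,\qquad \sqrt n\tau_n\to\infty .$$

Along them the oracle EL estimator has the limit $N(0,\pi_0^{-2})$, while the SCAD estimator satisfies $\sqrt n|\hat\theta-\theta_0|\to\infty$ in probability.

Our results cover nonrandom $\tau_n$ and criteria minimized over a prescribed family. They do not cover a criterion minimized along the random SCAD path, which is the implementation in [5].

## 5. Numerical Examples

The values below are evaluations of the formulas, and involve no simulation.

**Example 1 (shrinkage with uncorrelated moments).** Take (12) with fixed $k$, and let $(W_0,X,U)$ have a density that is positive on some open set. The functions $W_jU$ form an orthonormal basis of $\mathcal N$, in which the form $\langle f',Kf\rangle$ has matrix $-\mu I$. Hence (11) gives

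$$B_n=B_0+k\nu\mu .$$

For SCAD with shape constant $a_0>2$ and $\tau_n=t/\sqrt n$, the thresholding rule in [16] yields

$$\nu(t)=2\int_t^{2t}t(z-t)\phi(z)\,dz+2\int_{2t}^{a_0t}\frac{(a_0t-z)\{(a_0-1)z-a_0t\}}{(a_0-2)^2}\phi(z)\,dz,$$

where $\phi$ is the standard normal density. For $a_0=3.7$ and $t=1$, this is about $0.16$. Shrinkage then restores about 16% of the bias that EL removes.

**Example 2 (selection with correlated moments).** Let $Y-\theta_0$ be uniform on $[-\sqrt3,\sqrt3]$, and let $g_q=Y-\theta$. Given $Y$, let $g_k$ consist of $k/2$ independent centered normal pairs with unit variances and correlation $r+s(Y-\theta_0)$, where $r,s>0$ and $r+\sqrt3s<1$. Every fixed subset gives $B_n=0$. EmAIC over all subsets gives

$$B_n=-ks\,\frac{(1+r)e^{-2/(1+r)}+(1-r)e^{-2/(1-r)}-2e^{-2}}{2\pi\sqrt{1-r^2}}.\tag{14}$$

This is nonzero because $xe^{-2/x}$ is strictly convex for $x>0$. For $r=1/2$ and $s=1/4$, it is about $-0.006k$, compared with $k/6$ for the two GMM terms. The constant is small here, but the linear growth has returned.

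## Appendix

*Proof of Theorem 3.* Put $\varepsilon=n^{-1/2}$ and $R=\log^2n$. The symbol $\tilde O$ suppresses powers of $\log n$. Define $\zeta_n\in\mathcal H$ by $\langle\zeta_n,f\rangle=\varepsilon\sum_if(Z_i)$ for $f\in\mathcal H$.

*Step 1: expansion of the criterion.* We work on the event that:

- $\max_iF(Z_i)\le n^{1/4}$ and $n^{-1}\sum_iF(Z_i)^5\le PF^5+1$;
- $\|\zeta_n\|$, and the centered root-$n$ sums of the finitely many Taylor coefficients used below, are at most $\log n$ in absolute value;
- the sample moment functions are uniformly within a sufficiently small fixed constant of their expectations on $\Theta$.

By Assumption 1(ii), the Fuk–Nagaev inequality, and a finite cover of $\Theta$, its complement has probability $O(n^{-3})$. Since $\Theta$ is bounded, this complement contributes $o(\varepsilon)$ to the expectations used below.

Take $\alpha=\alpha_0+\varepsilon h$, $\lambda=\varepsilon l$, and $f=l^T\rho$, with $\|h\|\le R$ and $\|l\|\le CR$. Expand the sum in (1) through total degree four in $(\varepsilon l,\varepsilon h)$. Write each sample mean as its expectation plus $\varepsilon$ times a centered root-$n$ sum. The result is

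$$\langle\Pi\zeta_n+Th,f\rangle-\tfrac12\|f\|^2+\varepsilon L(f,\eta,\zeta_n)+\varepsilon^2L_2(f,h,\zeta_n)+\tilde O(\varepsilon^3),$$

where $L_2$ is a fixed polynomial and

$$L(f,\eta,x)=P\Big[(x-f)\eta^T\dot f+\tfrac12\eta^T\ddot f\eta-\tfrac12xf^2+\tfrac13f^3\Big].\tag{A.1}$$

The variable $b$ does not appear in $L$ because $Pf=0$.

The sum in (1) is concave in $\lambda$. For large $C$, the expansion therefore places its global maximum inside $\|l\|\le CR$. Maximizing gives, uniformly for $\|h\|\le R$,

$$\ell_n(\alpha_0+\varepsilon h)=\tfrac12\|\Pi\zeta_n+Th\|^2+\varepsilon\Lambda(h,\zeta_n)+\varepsilon^2\Lambda_2(h,\zeta_n)+\tilde O(\varepsilon^3).\tag{A.2}$$

Here $\Lambda(h,x)=L(\Pi x+Th,\eta,x)$, and $\Lambda_2$ is the polynomial $L_2+\frac12\|\nabla_fL\|^2$ evaluated at $f=\Pi x+Th$.

*Step 2: localization.* By (A.2) and Assumption 2,

$$\ell_n(\hat\alpha)\le\ell_n(\alpha_0)+Q_n(\beta_0)=O(\log^2n).$$

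Let $\bar\rho$ denote the sample mean of $\rho$. Choose $\lambda$ in the direction of $\bar\rho(\alpha)$, with length $\varepsilon\log n/(1+\|\beta\|)$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$\ell_n(\alpha)\ge\sqrt n\log n\,\frac{\|\bar\rho(\alpha)\|}{1+\|\beta\|}-C\log^2n .$$

Since $\|\bar\rho(\alpha)\|\ge\|\beta\|-C$, it follows that $\hat\beta$ is bounded and $\|\bar\rho(\hat\alpha)\|=O(\varepsilon\log n)$. Identification puts $\hat\alpha$ in a small fixed neighborhood of $\alpha_0$. There the rank condition gives $\|\bar\rho(\alpha)-\bar\rho(\alpha_0)\|\ge c\|\alpha-\alpha_0\|$. Hence

$$\hat h=(\hat\eta,\hat b)=\sqrt n(\hat\alpha-\alpha_0)=O(\log n).$$

*Step 3: stability of minimizers.* The map $T$ is injective, so every $h$ with $q_n(h,x)\le q_n(0,x)+1$ satisfies $\|h\|\le C(1+\|x\|)$. The function

$$\Gamma_n(x)=\min_hq_n(h,x)-\tfrac12\|\Pi x\|^2$$

is an infimum of affine functions. It is thus concave, and it lies between $-\|x\|^2/2$ and $0$. If $h$ minimizes $q_n(\cdot,x)$ within $\delta$, then

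$$\Gamma_n(x')\le\Gamma_n(x)+\langle Th,x'-x\rangle+\delta\quad\text{for all }x'.\tag{A.3}$$

In particular, the minimizer is unique wherever $\Gamma_n$ is differentiable, which is almost everywhere.

It suffices to prove the theorem along some subsequence of any given subsequence. We may therefore assume that $\Gamma_n$ converges locally uniformly to a concave function $\Gamma$. By (A.3), wherever $\Gamma$ is differentiable, every sequence of $o(1)$-minimizers converges to the same point, determined by $Th=\nabla\Gamma(x)$.

*Step 4: tilting.* Let $\chi$ be a smooth function equal to one for $\|x\|\le2$ and zero for $\|x\|\ge3$. Put $\Lambda_n=(\Lambda+\varepsilon\Lambda_2)\chi(x/\log n)$. On $\|h\|\le R$, we have $\varepsilon\Lambda_n\to0$ uniformly. Also, $\Lambda_n$ and its $x$-gradient have polynomial bounds independent of $n$. Define

$$V(x,t)=\min_{\|h\|\le R}\{q_n(h,x)+\varepsilon\Lambda_n(h,x)+t\,a^T\eta\},\qquad D_t(x)=\frac{V(x,t)-V(x,0)}{t},$$

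and take $t=\pm\varepsilon^{3/2}$. Steps 1 and 2 imply that $V(\zeta_n,t)\le V(\zeta_n,0)+t\,a^T\hat\eta+\tilde O(\varepsilon^3)$. Therefore

$$D_{|t|}(\zeta_n)-o(\varepsilon)\le a^T\hat\eta\le D_{-|t|}(\zeta_n)+o(\varepsilon).\tag{A.4}$$

The quotient $D_t(x)$ lies between the values of $a^T\eta$ at minimizers of the two problems that define it. Hence $|D_t(x)|\le C(1+\|x\|)$. By Step 3, $D_t(\zeta)-a^T\eta\to0$ in $L^2$, with $\eta$ as in (6). Moreover, $D_t$ has Lipschitz constant $\tilde O(1/|t|)$.

We use the following consequence of Bhattacharya and Rao [19, Theorem 20.1]. Under Cramér's condition and finite third moments, uniformly over functions $D$ with $|D(x)|\le C(1+\|x\|)$ and Lipschitz constant at most a fixed power of $n$,

$$ED(\zeta_n)=E[D(\zeta)\{1+\varepsilon\kappa(\zeta)\}]+o(\varepsilon).$$

It gives

$$ED_t(\zeta_n)=ED_t(\zeta)+\varepsilon E[a^T\eta\,\kappa(\zeta)]+o(\varepsilon).\tag{A.5}$$

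*Step 5: the tilt is a translation.* Since $\langle Th,\psi\rangle=-a^T\eta$,

$$q_n(h,x+t\psi)+t\,a^T\eta=q_n(h,x)+t\langle x,\psi\rangle+\tfrac12t^2\|\psi\|^2 .$$

Put $\tilde V(x,t)=\min_{\|h\|\le R}\{q_n(h,x)+\varepsilon\Lambda_n(h,x+t\psi)\}$. Translating the Gaussian density yields

$$EV(\zeta,t)=E[\tilde V(\zeta,t)(1-ty)]+O(t^2).\tag{A.6}$$

Let $m_n(x)=\min_{\|h\|\le R}q_n(h,x)$. A difference of two minima lies between the differences of the criteria at their two minimizers. Step 3 and dominated convergence therefore give, with errors in $L^2$ and $h$ as in (6),

$$\tilde V(\zeta,t)-\tilde V(\zeta,0)=\varepsilon t\{\partial_\psi\Lambda(h,\zeta)+o(1)\},\qquad \tilde V(\zeta,t)=m_n(\zeta)+\varepsilon\{\Lambda(h,\zeta)+o(1)\}.$$

Here $\partial_\psi$ differentiates in $x$ along $\psi$, with $h$ held fixed. The function $m_n$ is even, so $E[ym_n(\zeta)]=0$. As $t=o(\varepsilon)$, equations (A.4)–(A.6) show that

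$$E[a^T\hat\eta]=\varepsilon E\big[a^T\eta\,\kappa(\zeta)+\partial_\psi\Lambda-y\Lambda\big]+o(\varepsilon).$$

By (A.1),

$$\Lambda=P\big[u\eta^T\dot v+\tfrac12\eta^T\ddot v\eta-\tfrac12uv^2-\tfrac16v^3\big],$$

$$\partial_\psi\Lambda=P\big[u\eta^T\dot\psi+\tfrac12\eta^T\ddot\psi\eta-\tfrac12\psi v^2-\psi uv\big].$$

Finally, $a^T\eta=y-\langle v,\psi\rangle$ and $E[y\kappa(\zeta)]=0$. This proves (7) and (8). $\square$

*Proof of Theorem 4.* Choose the basis $(e_j)$ to diagonalize all the projections $\Pi_S$ in question. Then $v=\sum_jI_jz_je_j$, where the indicators $I_j\in\{0,1\}$ depend only on the squares $(z_l^2)$. Given these squares, the signs of the $z_j$ are independent and uniform.

Put $\psi_j=\langle\psi,e_j\rangle$ and $\kappa_{jl}=P(e_je_l^2)$. Averaging over the signs removes $P[\psi uv]$ and transforms the other terms of (8) as follows:

$$yP\big[\tfrac12uv^2+\tfrac16v^3\big]\ \mapsto\ \sum_j\psi_j\Big\{\tfrac16I_j\kappa_{jj}z_j^4+\tfrac12\sum_{l\ne j}I_l\kappa_{jl}z_j^2z_l^2\Big\},$$

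$$\tfrac12P[\psi v^2]\ \mapsto\ \tfrac12\sum_{j,l}\psi_jI_l\kappa_{jl}z_l^2,$$

$$\langle v,\psi\rangle\kappa(\zeta)\ \mapsto\ \sum_j\psi_jI_j\Big\{\tfrac16\kappa_{jj}(z_j^4-3z_j^2)+\tfrac12\sum_{l\ne j}\kappa_{jl}z_j^2(z_l^2-1)\Big\}.$$

The diagonal terms cancel, leaving

$$B_{2n}=\tfrac12\sum_{j\ne l}\psi_j\kappa_{jl}\,E\big[I_lz_l^2(z_j^2-1)-I_jz_j^2(z_l^2-1)\big].$$

The minimized criterion $m=\min_S\{\frac12\|\Pi_S\zeta\|^2+c_{n,S}\}$ is locally Lipschitz, and $\partial m/\partial z_l=I_lz_l$ almost everywhere. Integration by parts gives

$$E[I_lz_l^2(z_j^2-1)]=E[m\,(z_l^2-1)(z_j^2-1)].$$

The right side is symmetric in $j$ and $l$, so $B_{2n}=0$.

In (7), first average over the signs with $I_j=1$. This leaves $u$ and $\eta$ unchanged and replaces $\psi-yv$ by

$$f=\psi-\sum_jI_j\psi_jz_j^2e_j,\qquad E\|f\|^2\le\sum_j\psi_j^2E(1+z_j^4)\le4\sigma^2 .$$

Next average over the remaining signs, and write $\Psi_j=\langle\Psi,e_j\rangle\in\mathbb R^d$. Then $u\eta$ becomes $\sum_j(1-I_j)\Psi_jz_j^2e_j$, whose expected squared norm is at most $3\sigma^2$. Likewise, $\|\eta\|^2$ becomes $\sum_j(1-I_j)\|\Psi_j\|^2z_j^2$, whose $L^2$ norm is at most $\sqrt3\sigma^2$. By (9) and the Cauchy–Schwarz inequality,

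$$|B_{1n}|\le2\sqrt3A\sigma^2+\sqrt3A\sigma^3,$$

which implies (10). $\square$

*Proof of Theorem 5.* (a) Decompose $\zeta=\zeta_{\mathcal N}+\zeta^\perp$ along $\mathcal N$ and its orthogonal complement. Minimizing (5) first over $\eta$ shows that $v$ depends only on $\zeta_{\mathcal N}$. Redundancy gives $\langle v,\psi\rangle=0$, $\eta=\langle\zeta^\perp,\Psi\rangle$, and $y=a^T\eta$. Integrating over $\zeta^\perp$ in (7) and (8), we obtain

$$B_{1n}=B_0-E\langle u,a^T\Sigma\dot v\rangle,\qquad B_{2n}=-E\langle u,\psi v\rangle .$$

This is (11). Since $\zeta^\perp$ is independent of $v$, we may replace $u$ there by $\zeta_{\mathcal N}-v$.

(b) For fixed $S$, let $H_S=\langle\zeta_{\mathcal N}-\Pi_S\zeta,K\Pi_S\zeta\rangle$. This is a bilinear form in two independent standard Gaussian vectors. It has at most $k$ nonzero singular values $s_i$, all bounded by $\|K\|$. For $t\|K\|\le2^{-1/2}$,

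$$Ee^{\pm tH_S}=\prod_i(1-t^2s_i^2)^{-1/2}\le e^{kt^2\|K\|^2}.$$

Jensen's inequality gives $|EH_{\hat S}|\le t^{-1}\log M+kt\|K\|^2$. The cases $M=1$ and $\|K\|=0$ are immediate. Otherwise take $t=\{\log M/(2k)\}^{1/2}/\|K\|$, which is admissible because $M\le2^k$.

(c) Use Example 2. There $\psi=Y-\theta_0$, $\mathcal N$ is the span of $g_k$, $\Sigma=A=1$, and $B_0=0$. For a fixed set, $u$ and $v$ are independent, so $B_n=0$.

Let $\Omega_r$ be the covariance matrix of $g_k$, and $\Omega_r'$ its derivative in $r$. These matrices commute for all $r$. In whitened coordinates, $K$ has matrix $s\Omega_r^{-1}\Omega_r'$, so $\|K\|=s/(1-r)$. Put

$$\mathcal M(r)=E\min_b\{\tfrac12\|z-\Omega_r^{-1/2}b\|^2+p_n(b)\},\qquad z\sim N(0,I_k).$$

For an information criterion, the integrand is the minimum of finitely many smooth functions of $r$, with no ties almost surely. Differentiating under the expectation gives $\mathcal M'(r)=\frac12E[v^T\Omega_r^{-1}\Omega_r'(z-v)]$. Hence

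$$B_n=-2s\mathcal M'(r).\tag{A.7}$$

Let $J=\min\{\lfloor\log_2M\rfloor,k/2\}$, and form $J$ disjoint groups of $L=\lfloor k/(2J)\rfloor$ pairs. From each group, a candidate set takes either all the first members or all the second members. These $2^J$ sets have equal size, so the three criteria agree.

Within a group, the two statistics $\|\Pi_S\zeta\|^2$ have mean $L$. Their difference is distributed as $2\sqrt{1-r^2}\sum_{i\le L}N_iN_i'$, with independent standard normal $N_i,N_i'$. Thus

$$\mathcal M(r)=\text{constant}-\tfrac12J\sqrt{1-r^2}\;E\Big|\sum_{i\le L}N_iN_i'\Big| .$$

Conditioning on the $N_i$ shows that the last expectation is at least $(2/\pi)\sqrt L$. Take $r=1/2$ and $s=1/4$. Since $L\ge k/(4J)$ and $J\ge\frac12\log_2M$, equation (A.7) gives

$$|B_n|\ge\frac{J\sqrt L}{2\pi\sqrt3}\ge\frac{\sqrt{k\log M}}{30}.\qquad\square$$

*Proof of (14).* The Gaussian problem separates over pairs. Let $\mathcal M_1$ be the contribution of one pair to $\mathcal M$. After whitening, its two moments span lines at angle $\omega=\arccos r$. The Gaussian vector has a uniform direction and an independent squared length $\xi\sim\chi_2^2$.

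Let $x$ be the angular distance from this direction to the nearer of the two perpendicular lines. Up to a constant, twice the minimized criterion is

$$H(x)=\min\{0,\ \xi-4,\ \xi\sin^2x-2\}.$$

Its average over directions is $\frac2\pi\{\int_0^{\omega/2}H+\int_0^{(\pi-\omega)/2}H\}$. Therefore

$$\mathcal M_1'(r)=\frac{E[H((\pi-\omega)/2)-H(\omega/2)]}{2\pi\sqrt{1-r^2}}.$$

The difference in the numerator equals

$$\frac{1+r}2\Big(\xi-\frac4{1+r}\Big)_+-(\xi-4)_++\frac{1-r}2\Big(\xi-\frac4{1-r}\Big)_+ .$$

Now use $E(\xi-x)_+=2e^{-x/2}$, $\mathcal M=(k/2)\mathcal M_1$, and (A.7). $\square$

*Proof of Theorem 6.* All orders in this proof are in probability, and $W_i$ denotes the $i$th observation of $W$. Write the EL weights as $(1+\delta_i)/n$. Then $\ell_n(\alpha)$ is the minimum of $\sum_iD(\delta_i)$ subject to $\sum_i\delta_i=0$ and $\sum_i(1+\delta_i)\rho(Z_i,\alpha)=0$, where

$$D(\delta)=\delta-\log(1+\delta)\ge c\min(\delta^2,|\delta|).$$

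Let $m(x)=\min_b\{\frac12(x-b)^2+p(b)\}$. This function is even and nondecreasing in $|x|$, and $\sqrt{2m}$ is 1-Lipschitz. Write $Em$ for its standard normal expectation.

Put $s_n^2=n^{-1}\sum_iU_i^2$ and

$$z=\frac{\sum_iU_iW_i}{s_n\sqrt n},\qquad W_i^\perp=W_i-\frac{U_iz}{s_n\sqrt n}.$$

Then $z\sim N(0,I_k)$ is independent of all the $W_i^\perp$ and $(W_{0i},X_i,U_i)$. Let $b^\circ_j=b(z_j)$ and $v^\circ=z-b^\circ$. The law of large numbers gives

$$v^{\circ T}z-\|v^\circ\|^2=k\nu+o(k).$$

We use standard bounds for Gaussian matrices; see Vershynin [20]. For any fixed bounded function $c$ of $(W_0,X,U)$,

$$n^{-1}\sum_ic_iW_iW_i^T=(Ec)I+O(\sqrt{k/n})\tag{A.8}$$

in operator norm. Also, by a union bound, simultaneously for all index sets $I$,

$$\Big\|\sum_{i\in I}W_iW_i^T\Big\|=O(k+|I|\log n).\tag{A.9}$$

The decomposition of $W_i$ shows that $\xi_c=n^{-1/2}\sum_ic_iW_i$ satisfies

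$$\|\xi_c\|=O(\sqrt k),\qquad v^{\circ T}\xi_c=E[cU]\,v^{\circ T}z+o(k).\tag{A.10}$$

*Step 1: an upper bound on the criterion.* Let $\mathbf A$ have rows $(1,W_{0i}U_i,U_iW_i^T)$. Then $\mathbf A^T\mathbf A/n=I+O(\sqrt{k/n})$. At $(\theta_0,b^\circ/\sqrt n)$, the constraints read

$$n^{-1/2}\mathbf A^T\delta=\mathbf r:=\Big(0,\ -n^{-1/2}\sum_iW_{0i}U_i,\ b^\circ-s_nz\Big).$$

Their least-norm solution $\delta=n^{-1/2}\mathbf A(\mathbf A^T\mathbf A/n)^{-1}\mathbf r$ has $\|\delta\|^2=\|v^\circ\|^2+o(k)$. Independence of $z$ and the $W_i^\perp$ gives $\max_i|W_i^Tv^\circ|=O(\sqrt{k\log n})$. Consequently,

$$\max_i|\delta_i|=O\big(\sqrt{k\log n/n}+k^{3/2}/n\big)=o(1).$$

The minimum in (2) is therefore at most

$$\sum_jm(z_j)+o(k)=kEm+o(k).\tag{A.11}$$

*Step 2: large weights are negligible.* From now on, $\delta$ denotes the weights at the minimizer. By (A.11), $\sum_iD(\delta_i)=O(k)$, and so $\sum_i|\delta_i|=O(\sqrt{nk})$. The set-1 constraint then gives $\hat\theta-\theta_0=o(1)$. Hence $\hat U_i=Y_i-X_i\hat\theta$ equals $U_i+o(1)$ uniformly in $i$.

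Partition the indices into

$$I_1=\{|\delta_i|\le1/\log n\},\qquad I_3=\{|\delta_i|>k/\log^6n\},$$

and the remainder $I_2$. Put $\Delta_l=n^{-1/2}\sum_{i\in I_l}\delta_i\hat U_iW_i$. Then

$$\hat b=\sqrt n\hat\beta=z+\Delta_1+\Delta_2+\Delta_3+o(\sqrt k).$$

We bound the three sums in turn.

- By (A.8), $\|\Delta_1\|^2\le(2+o(1))\sum_{I_1}D(\delta_i)$.
- We have $|I_2|=O(k\log^2n)$ and $\sum_{I_2}\delta_i^2=O(k^2/\log^5n)$. By (A.9), $\|\Delta_2\|^2=O(k^3/(n\log^2n))=o(k)$.
- We have $|I_3|=O(\log^6n)$ and $\sum_{I_3}|\delta_i|=O(k)$. Thus $\Delta_3=w+o(\sqrt k)$, where $w=n^{-1/2}\sum_{I_3}\delta_i\hat U_iW_i^\perp$ has norm $O(\sqrt k)$.

It follows that the minimized criterion is at least

$$\sum_{i\notin I_1}D(\delta_i)+\tfrac12\|z+w-\hat b\|^2+\sum_jp(\hat b_j)-o(k)\ \ge\ \sum_{i\notin I_1}D(\delta_i)+\sum_jm(z_j+w_j)-o(k).\tag{A.12}$$

Consider all vectors of norm at most $k$ that are spanned by at most $\log^7n$ of the $W_i^\perp$. They have a 1-net that is independent of $z$ and has log-cardinality $O(\log^8n)=o(k)$. For fixed $C$, the function $m\wedge C$ is bounded and Lipschitz. It is also even and nondecreasing in $|x|$, so

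$$E(m\wedge C)(z_j+x)\ge E(m\wedge C)(z_j)\quad\text{for every }x.$$

Apply Hoeffding's inequality over the net, and then let $C\to\infty$. This gives $\sum_jm(z_j+w_j)\ge kEm-o(k)$. Comparing with (A.11), we conclude that

$$\sum_{i\notin I_1}D(\delta_i)=o(k).\tag{A.13}$$

In particular, $\sum_{I_3}|\delta_i|=o(k)$, and so $w=o(\sqrt k)$.

Put $e(b,x)=\frac12(x-b)^2+p(b)-m(x)$. Equations (A.11) and (A.12) now give $\sum_je(\hat b_j,z_j)=o(k)$. For $C\ge4$, the function

$$H_C(x)=\sup_b\{(b-b(x))^2-Ce(b,x)\}$$

lies in $[0,4x^2]$. As $C\to\infty$, it decreases to zero wherever $b(x)$ is unique, which is almost everywhere. Since $\|\hat b-b^\circ\|^2\le\sum_jH_C(z_j)+o(k)$ for each fixed $C$, we obtain

$$\hat b=b^\circ+o(\sqrt k),\qquad \Delta_1=-v^\circ+o(\sqrt k).\tag{A.14}$$

*Step 3: the multipliers.* The weights satisfy $(1+\delta_i)^{-1}=1+x_i$, where

$$x_i=-\lambda^T\hat\beta+\lambda_0W_{0i}\hat U_i+\lambda^TW_i\hat U_i .$$

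Thus $x$ lies in the column space of $\hat{\mathbf A}$, the matrix $\mathbf A$ formed with $\hat U_i$ in place of $U_i$. We have $\hat{\mathbf A}^T\hat{\mathbf A}/n=I+o(1)$. By (A.9), the rows outside $I_1$ have squared operator norm $o(n)$, so $\sum_{i\notin I_1}x_i^2=o(\|x\|^2)$. On $I_1$, $x_i=-\delta_i(1+o(1))$ uniformly. Therefore

$$\|x\|^2=O(k),\qquad \|x+\delta1_{I_1}\|^2=o(k).$$

Multiplying by $n^{-1/2}\hat{\mathbf A}^T$ and using (A.14) gives

$$\sqrt n\lambda=v^\circ+o(\sqrt k),\qquad \lambda^T\hat\beta=O(k/n).$$

Since $k=O(\sqrt n)$, the Cauchy–Schwarz inequality also gives $\max_i(|x_i|+|\lambda^TW_i|)=O(1)$.

For any vector $t$ with $\|t\|^2=O(k)$ and $\max_i|t_i|=O(1)$, we have

$$\sum_i\delta_it_i=-\sum_ix_it_i+o(k).\tag{A.15}$$

Indeed, by (A.13), the entries of $\delta$ outside $I_1$ with $|\delta_i|\le1$ have squared norm $o(k)$, and those with $|\delta_i|>1$ have absolute sum $o(k)$.

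*Step 4: the estimating equations.* With probability tending to one, $\hat\theta$ is interior and $\hat{\mathbf A}$ has full column rank. Then $\ell_n(\cdot,\hat\beta)$ is differentiable at $\hat\theta$, and

$$\sum_i(1+\delta_i)X_i(\lambda_0W_{0i}+\lambda^TW_i)=0 .$$

By (A.15),

$$n\lambda_0(\pi_0+o(1))=-\sqrt n\lambda^T\xi_X+\sum_ix_iX_i\lambda^TW_i+o(k).$$

The right side is $O(k)$, so $\lambda_0=O(k/n)$. Hence $x$ differs from the vector $(n^{-1/2}U_iW_i^Tv^\circ)_i$ by $o(\sqrt k)$ in norm. Equations (A.8) and (A.10) now yield

$$n\lambda_0\pi_0=-k\nu E[XU]+o(k).\tag{A.16}$$

Finally, insert $\delta_i=-x_i-\delta_ix_i$ in the set-1 constraint and apply (A.15):

$$0=\sum_iW_{0i}\hat U_i-\sum_ix_iW_{0i}\hat U_i+\sum_ix_i^2W_{0i}\hat U_i+o(k).$$

Expanding $\hat U_i^2$ in powers of $\hat\theta-\theta_0$ and using (A.10), the second sum equals $n\lambda_0+E[W_0U^3]\,v^{\circ T}z+o(k)$. By (A.8), the third equals $E[W_0U^3]\,\|v^\circ\|^2+o(k)$. Together with (A.16), this gives

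$$n(\pi_0+o(1))(\hat\theta-\theta_0)=\sum_iW_{0i}U_i+k\nu\pi_0\mu+o(k).$$

The central limit theorem completes the proof. $\square$
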